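\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{Ties Make Ordinal Patterns of Fixed Length\\ Characterize Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal pattern methods compare the values inside short windows. For Markov
models, the treatment of ties decides whether dependence can hide from them.
If ties are broken, by noise or by time, then for every length there are
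strongly dependent Markov chains whose patterns are distributed exactly like
those of independent white noises.

Keeping the ties removes this blind spot. Two categorical series which form a
Markov chain with positive transition probabilities are independent if and only
if their generalized patterns of length 8 are, whatever the number of classes.
The same holds if one series has arbitrary memory and drives the other. An
ergodic Markov chain on the real line in which ties occur is i.i.d.\ if and only
if its generalized pattern of length 11 is exchangeable. For finitely many
classes the exact threshold is 6. The proofs turn pattern probabilities into sums
of squares. They also yield a consistent independence test with an exact binomial
null distribution.
\end{abstract}

\section{Introduction}

Ordinal patterns were introduced in \cite{BP} to measure the complexity of a time
series. They have since become a common tool for detecting dependence, both
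within one series \cite{W22} and between two series \cite{S14,SD}. One fixes a
small length $n$, records the order of $n$ consecutive values, and compares the
pattern frequencies with those expected under independence.

A classical pattern is a permutation, so ties have to be removed first. The usual
treatments are:

\smallskip\noindent
a) discard all windows containing a tie;\\
b) add a small independent noise to the data;\\
c) order equal values by their time of occurrence.

\smallskip\noindent
With few classes, a) leaves little or nothing, and we do not consider it further.
Schnurr and Fischer \cite{SF} proposed to keep the ties. Their \emph{generalized
pattern} $\Psi$ replaces each entry of a vector by its rank among the distinct
entries; for example, $\Psi(5,2,5,7)=(2,1,2,3)$. They argued that ties contain
information, and illustrated this on flood classes with lengths between 4 and 8.
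Tests for serial dependence based on $\Psi$ followed in \cite{WS}.

We ask how much these patterns can see: \emph{is there a fixed length at which no
dependence escapes?} For an i.i.d.\ sample of pairs the answer is known. The ranks
of four observations characterize independence, both without ties \cite{Y,KP} and
with ties \cite{BD14,BD26}. These results continue the work of \cite{H,BKR} and
rest on having independent copies. A window of a time series offers no such
copies. Moreover, the law of a pattern has a fixed dimension, while a Markov chain
with $m$ classes has $m(m-1)$ parameters. One would therefore expect the necessary
length to grow with $m$. General consistent tests, such as the shift test of
\cite{Ha} in the version of \cite{YZ}, use windows of unbounded length. We know of
no earlier characterization by patterns of fixed length for Markov chains with an
unrestricted number of states.

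We prove that a fixed length suffices if ties are kept, and that no length
suffices if they are broken. The following table summarizes the results; the
precise assumptions are in the theorems.

\begin{center}
\begin{tabular}{llll}
\hline
Model & Hypothesis & Length & Theorem\\
\hline
two categorical series, range $r$ & independence & $6r+2$ & \ref{thm:cross}\\
Markov chain on $\RR$ with ties & i.i.d. & 11 & \ref{thm:serial}\\
finite Markov chain with ties & i.i.d. & 6, but not 5 & \ref{thm:serial}, \ref{thm:five}\\
chain on $\RR^2$ with a common atom & independence & 19 & \ref{thm:atom}\\
ties broken by b) or c) & either & none & \ref{thm:broken}\\
\hline
\end{tabular}
\end{center}

The reason is that a tie is a return to a previous state, and a pattern can
recognize a return without knowing the state. After a return, a Markov chain can
run through the same loop again. Squares of loop probabilities are thus visible in
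the patterns, and a single linear equation between pattern probabilities can force
a separate equation for every state. Rearranging loops is the basic device in de
Finetti's theorem for Markov chains \cite{DF}. Here we use it when the values
themselves are not observed.

All series are stationary and indexed by $\ZZ$. We write $x_{s:t}=(x_s,\dots,x_t)$
and $\Psi_n(X)=\Psi(X_{1:n})$. We call $\Psi_n(X)$ \emph{exchangeable} if its law
does not change when $X_1,\dots,X_n$ are permuted. This holds for every i.i.d.\
series, and it passes from one length to all smaller lengths.

Section~\ref{sec:method} introduces the pattern contrast for two series, and
Section~\ref{sec:char} contains the characterization theorems. They are applied to
testing in Section~\ref{sec:test}. Section~\ref{sec:neg} treats broken ties and
shorter patterns.

\section{Methodology}\label{sec:method}

In this section we describe a model class for two categorical series and construct
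a linear combination of joint pattern probabilities which is nonnegative
throughout this class.

\subsection{Dependence of Finite Range}

Let $(X,Y)$ take values in $\cX\times\cY\subset\RR^2$, where $\cX$ is at most
countable and $\cY$ is finite. For words of length $N$ put
$p(x,y)=\PP(X_{1:N}=x,\,Y_{1:N}=y)$.

\begin{definition}\label{def:range}
Let $r\ge1$. We say that $Y$ has \emph{range $r$ given $X$} if all $p(x,y)$ are
positive and there is a function $f:\cX^{r+1}\times\cY^{r+1}\to\RR$ such that, for
every $N\ge 2r$,
\begin{equation}\label{eq:ratio}
\frac{p(x,y)}{p(x,\tilde y)}=e^{H(x,y)-H(x,\tilde y)},\qquad
H(x,y):=\sum_{t=r+1}^N f(x_{t-r:t},y_{t-r:t}),
\end{equation}
whenever $y$ and $\tilde y$ agree in their first $r$ and their last $r$ entries.
\end{definition}

There are two main examples. In both, $f$ is the logarithm of a transition
probability. In the first, $(X,Y)$ is a Markov chain of order $r$ with positive
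transition probabilities. In the second, $X$ is \emph{any} stationary series in
which every word has positive probability. Given all of $X$ and the past of $Y$,
the probabilities of the values of $Y_t$ are positive and depend only on
$X_{t-r:t}$ and $Y_{t-r:t-1}$. One may think of an upstream gauge with long memory
and a downstream gauge responding to it.

\subsection{The Stall Contrast}

Fix $k\ge2$ and put $n_k=2r+2k$. Call a $k$-periodic sequence $y\in\cY^\ZZ$
\emph{admissible} if $y_r\ne y_{r+1}$. For $j\in\{0,1,2\}$ put $s_j=r+jk$ and
define the \emph{stalled word}
\[
y^{(j)}=(y_1,\dots,y_{s_j},\,y_{s_j},\,y_{s_j+1},\dots,y_{n_k-1})
\]
of length $n_k$. For $r=1$, $k=3$ and $y=\dots abcabc\dots$, the three words are
\[
aabcabca,\qquad abcaabca,\qquad abcabcaa .
\]
A stalled word $w$ determines $j$ and $y$. Indeed, $j$ is the largest
$i\in\{1,2\}$ with $w_{s_i+1}\ne w_{s_{i-1}+1}$, and $j=0$ if there is no such
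$i$. Deleting the entry $s_j+1$ then recovers $y$.

Let $R_k$ be the event that $X_{1:n_k}$ is $k$-periodic. Let $E_{k,j}$ be the event
that $Y_{1:n_k}=y^{(j)}$ for some admissible $y$. These events depend only on the
ties in $\Psi_{n_k}(X)$ and $\Psi_{n_k}(Y)$, respectively. The \emph{stall
contrast} is
\[
\Lambda_k=\PP(R_k\cap E_{k,0})-2\,\PP(R_k\cap E_{k,1})+\PP(R_k\cap E_{k,2}).
\]
For $k$-periodic sequences $x,y$ put $(\theta y)_t=y_{t-1}$ and
\[
H_k(x,y)=\sum_{t=1}^k f(x_{t-r:t},y_{t-r:t}),\qquad
\alpha=e^{H_k(x,y)},\qquad \beta=e^{H_k(x,\theta y)} .
\]
Note that $H_k(\theta x,\theta y)=H_k(x,y)$. In particular, $\alpha=\beta$ if $x$
or $y$ is constant.

\begin{proposition}\label{prop:sos}
Let $Y$ have range $r$ given $X$. For $k$-periodic $x$ and admissible $y$ there is
$C(x,y)>0$ such that
\begin{equation}\label{eq:geom}
p(x_{1:n_k},y^{(j)})=C(x,y)\,\alpha^j\beta^{2-j},\qquad j=0,1,2 .
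\end{equation}
Consequently, $\Lambda_k=\sum_{x,y}C(x,y)(\alpha-\beta)^2\ge0$.
\end{proposition}

\begin{proof}
The three words agree in their first $r$ and last $r$ entries, so \eqref{eq:ratio}
applies. In $H(x_{1:n_k},y^{(j)})$, the $jk$ terms with $t\le s_j$ add up to
$jH_k(x,y)$. The $(2-j)k$ terms with $t>s_j+r$ add up to $(2-j)H_k(x,\theta y)$.
The remaining $r$ terms depend on $s_j$ only modulo $k$, hence not on $j$. This
proves \eqref{eq:geom}, and summation over $x$ and $y$ gives the second claim.
\end{proof}

\section{Characterization Theorems}\label{sec:char}

We first treat two categorical series. We then turn to real-valued Markov chains,
which may have a continuous part.

\subsection{Two Categorical Series}

\begin{theorem}\label{thm:cross}
Let $Y$ have range $r$ given $X$. The following are equivalent:
\begin{enumerate}
\item[(i)] the series $X$ and $Y$ are independent;
\item[(ii)] $\Psi_{6r+2}(X)$ and $\Psi_{6r+2}(Y)$ are independent;
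\item[(iii)] $\Lambda_2+\Lambda_{2r+1}=0$.
\end{enumerate}
\end{theorem}

For $r=1$ the length is 8. Linear growth in $r$ is necessary: if $X$ is i.i.d.\
and $Y_t$ is a noisy copy of $X_{t-r}$, then $X_{1:r}$ and $Y_{1:r}$ are
independent. The proof uses the usual M\"obius expansion of a Gibbs potential
(cf.\ \cite{G}).

\begin{proof}
Clearly (i) implies (ii). Assume (ii), let $k\in\{2,2r+1\}$, and put
$g=1_{E_{k,0}}-2\cdot1_{E_{k,1}}+1_{E_{k,2}}$. Summing \eqref{eq:geom} over
constant $x$ gives $\EE[1_{\{X_1=\dots=X_{n_k}\}}\,g]=0$. The event in this formula
has positive probability, and $n_k\le 6r+2$. So (ii) yields first $\EE g=0$, and
then $\Lambda_k=\PP(R_k)\,\EE g=0$.

Now assume (iii). By Proposition~\ref{prop:sos},
\begin{equation}\label{eq:rot}
H_k(x,y)=H_k(x,\theta y),\qquad k\in\{2,2r+1\},
\end{equation}
for all $k$-periodic $x$ and admissible $y$. Every nonconstant $y$ becomes
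admissible after a simultaneous shift of $x$ and $y$. Hence \eqref{eq:rot} holds
for all $k$-periodic $x,y$.

Fix a reference class in $\cX$ and one in $\cY$, both denoted by $o$. A function of
finitely many class variables is, in a unique way, a sum of components indexed by
sets of variables. Here each component depends only on its own variables and
vanishes if one of them equals $o$. Let $f_{S,T}$, $S,T\subset\{0,\dots,r\}$, be
the components of $f$, where $S$ refers to $x$ and $T$ to $y$. For nonempty finite
$S,T\subset\ZZ$ put
\[
J_{S,T}=\sum_{h:\ (S\cup T)+h\,\subset\,\{0,\dots,r\}}f_{S+h,\,T+h},
\]
all summands being read as functions of the same $|S|+|T|$ arguments. We claim
that every $J_{S,T}$ vanishes. Only the case $\operatorname{diam}(S\cup T)\le r$
needs a proof.

Take $k=2r+1$ and regard $H_k$ as a function of variables indexed by $\ZZ/k\ZZ$.
A component of $H_k$ is zero unless its indices lie in an arc of $r+1$ consecutive
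residues. Since $k>2r$, a set of residues has at most one lift to $\ZZ$ of diameter
at most $r$, up to translation. Thus the component indexed by the residues of
$(S,T)$ is $J_{S,T}$. By \eqref{eq:rot}, it equals the component indexed by the
residues of $(S,T+h)$, for every $h$.

Suppose that $S$ contains two points $s<s'$, and choose $h$ with $s-r\in T+h$. The
only arc containing $s-r$ and $s$ is $\{s-r,\dots,s\}$, and it misses $s'$. Hence
$J_{S,T}=0$. The same argument applies if $|T|\ge2$. The remaining functions
$J_{\{0\},\{l\}}$, $|l|\le r$, are all equal to a single function $J$.

It follows that $H_2(x,y)$ is the sum of a function of $x$, a $\theta$-invariant
function of $y$, and $\sum_{t=1}^2\sum_{|l|\le r}J(x_t,y_{t+l})$. Take
$x_{1:2}=(\xi,o)$ and $y_{1:2}=(\eta,o)$. The double sum is $J(\xi,\eta)$ times the
number of even $l\in[-r,r]$. With $\theta y$ in place of $y$, it is $J(\xi,\eta)$
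times the number of odd $l$. These numbers differ, so \eqref{eq:rot} gives $J=0$.
The claim is proved.

Now expand $H(x,y)$ for words of length $N$. If $T$ contains a time $t$ with
$r<t\le N-r$, all intervals of $r+1$ times containing $t$ lie in $[1,N]$. For
nonempty $S$, the component of $H$ indexed by $(S,T)$ is then $J_{S,T}=0$. So the
ratio in \eqref{eq:ratio} does not depend on $x$. In other words, given the first
$r$ and last $r$ values of $Y$ in a window, the other values of $Y$ in it are
independent of the values of $X$ in it.

Their conditional law is proportional to a product of entries of the matrix $K$ on
$\cY^r$ with $K(y_{1:r},y_{2:r+1})=\exp f((o,\dots,o),y_{1:r+1})$ and all other
entries zero. Since $K^r>0$, the Perron--Frobenius theorem gives
$K^t(u,v)\sim\lambda^t a(u)b(v)$ with positive $\lambda,a,b$. Let $B$ be a cylinder
event of $Y$ and let both ends of the window recede. The conditional probability
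of $B$ then converges to a constant $c_B$, uniformly in the boundary values. Hence
$\PP(A\cap B)=\PP(A)c_B$ for every cylinder event $A$ of $X$, which proves (i).
\end{proof}

\subsection{A Single Markov Chain}

For serial dependence no positivity assumption is needed. It is enough that ties
occur at all.

\begin{theorem}\label{thm:serial}
Let $X$ be a stationary ergodic Markov chain on $\RR$ with $\PP(X_1=X_2)>0$.
\begin{enumerate}
\item[(a)] $X$ is i.i.d.\ if and only if $\Psi_{11}(X)$ is exchangeable.
\item[(b)] If $X$ has finitely many states, then $X$ is i.i.d.\ if and only if
$\Psi_6(X)$ is exchangeable.
\end{enumerate}
\end{theorem}

Under exchangeability, a tie anywhere in the window having positive probability is
equivalent to $\PP(X_1=X_2)>0$. Part (a) applies the idea of \cite{BKR} to loops,
through the following standard fact. The inequality in the proof of (b) is a case
of the geometric symmetrization bound of \cite{Sch}.

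\begin{lemma}\label{lem:bkr}
Let $\sigma$ be a finite signed measure on $\RR^q$. Suppose that the $l$-th
marginal of $|\sigma|$ is absolutely continuous with respect to a finite measure
$\mu_l$, for each $l$. If $\sigma(\prod_l(-\infty,s_l])=0$ for
$\mu_1\otimes\dots\otimes\mu_q$-almost all $s$, then $\sigma=0$.
\end{lemma}

\begin{proof}
Let $q=1$ and $s\in\RR$. If $\mu_1((-\infty,s])=0$, then $\sigma((-\infty,s])=0$.
Otherwise, for each $\varepsilon>0$, the points $s'\le s$ with
$\mu_1((s',s])<\varepsilon$ form a set of positive measure. One of them satisfies
$\sigma((-\infty,s'])=0$, and absolute continuity gives $\sigma((-\infty,s])=0$.
For $q>1$, apply this to one coordinate after the other.
\end{proof}

Write $\pi$ for the stationary law, $P$ for the transition kernel, and $P^*$ for
the kernel of the reversed chain. For a state $z$ define the \emph{loop measures}
\[
L_1^z(dy)=P(z,dy)P(y,\{z\}),\qquad L_2^z(dy,dy')=P(z,dy)P(y,dy')P(y',\{z\}).
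\]

\begin{proof}[Proof of Theorem~\ref{thm:serial}]
Only sufficiency needs a proof. Put $d(z)=P(z,\{z\})$. In both parts,
exchangeability gives
\begin{align}
\int\big(d(z)-P^2(z,\{z\})\big)^2\pi(dz)
&=\PP(X_1=X_2=X_3)-2\,\PP(X_1=X_2=X_4)\notag\\
&\quad+\PP(X_1=X_3=X_5)=0. \label{eq:diag}
\end{align}

(a) Consider the event
\[
D=\{X_2=X_5=X_6=X_9=X_{10},\quad X_3,X_7\le X_{11},\quad X_4,X_8\le X_1\}.
\]
Given $X_2=z$, $X_1=t$ and $X_{11}=s$, each of the blocks $X_{3:6}$ and $X_{7:10}$
has the form $(y,y',z,z)$ with $(y,y')\in I_{s,t}:=(-\infty,s]\times(-\infty,t]$.
Such a block contributes the factor $d(z)L_2^z(I_{s,t})$. If its two middle times
are interchanged, it becomes $(y,z,y',z)$ and contributes
$(L_1^z\otimes L_1^z)(I_{s,t})$.

The four events obtained by making these interchanges in neither, one or both
blocks have the same probability. The alternating sum of their probabilities gives
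\[
\iiint \sigma^z(I_{s,t})^2\,P(z,ds)\,P^*(z,dt)\,\pi(dz)=0,\qquad
\sigma^z:=d(z)L_2^z-L_1^z\otimes L_1^z .
\]
The measure $L_1^z$ and the first marginal of $L_2^z$ are bounded by $P(z,\cdot)$.
Reading loops backwards shows that, for $\pi$-almost all $z$, the measure $L_1^z$
and the second marginal of $L_2^z$ are bounded by $P^*(z,\cdot)$.
Lemma~\ref{lem:bkr} yields $\sigma^z=0$ for almost all $z$.

Since $\int d\,d\pi>0$, we can fix $z$ with $d(z)>0$, $\sigma^z=0$ and
$P^2(z,\{z\})=d(z)$. By ergodicity, we may also require that the empirical
distribution of the chain started at $z$ converges to $\pi$ almost surely. Then
$\nu=L_1^z/d(z)$ is a probability measure, and $L_2^z=L_1^z\otimes\nu$. With
$g(y)=P(y,\{z\})$, which is positive $\nu$-almost everywhere, this says
\[
g(y')P(y,dy')=g(y)\,\nu(dy')\qquad\text{for $\nu$-almost all }y .
\]
Divide by $g(y')$ on $\{g>0\}$ and compare total masses. This gives
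$\int g^{-1}d\nu\le1/g(y)$ for $\nu$-almost all $y$. A function which is almost
surely at least its finite mean is constant, so $g$ is $\nu$-almost surely
constant. Hence $P(y,\cdot)\ge\nu$, that is, $P(y,\cdot)=\nu$, for $\nu$-almost all
$y$.

This includes $y=z$, because $\nu(\{z\})=d(z)>0$. So the chain started at $z$
continues as an i.i.d.\ sequence with law $\nu$. By the choice of $z$ we have
$\nu=\pi$, and $X$ is i.i.d.

(b) We may assume that $\pi$ is positive and $P$ is irreducible. The tie
structures $iiijjj$, $iijjij$ and $ijijij$, with $i\ne j$, have the same
probability. The second difference of these probabilities is
\[
\sum_{i\ne j}\pi_iP_{ij}\,(d_id_j-P_{ij}P_{ji})^2=0 .
\]
Write $i\sim j$ if $P_{ij}P_{ji}>0$. Then $P_{ij}P_{ji}=d_id_j$ whenever $i\sim j$.
So $\sim$ is a reflexive symmetric relation on the nonempty set $S=\{i:d_i>0\}$.
By \eqref{eq:diag}, $\sum_{j\sim i}d_j=1$ for $i\in S$. Summing over ordered pairs,
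\[
\sum_{i\in S}d_i\ \ge\ \sum_{i\sim j}d_iP_{ij}
=\sum_{i\sim j}\frac{d_iP_{ij}+d_jP_{ji}}2\ \ge\ \sum_{i\sim j}d_id_j=\sum_{i\in S}d_i .
\]
Equality throughout gives $P_{ij}=d_j1_{\{i\sim j\}}$ for $i\in S$. Thus $S$ is
closed, and so it contains all states. Finally,
\[
(P^3)_{ii}=d_i\sum_{j\sim i,\ l\sim i,\ j\sim l}d_jd_l\ \le\ d_i ,
\]
and $\PP(X_1=X_4)=\PP(X_1=X_2)$ forces equality for every $i$. Hence $\sim$ is
transitive. By irreducibility it has a single class, and $P_{ij}=d_j$ for all
$i,j$.
\end{proof}

\subsection{Two Series with a Common Atom}

Rainfall and the discharge of ephemeral rivers are often modeled as continuous
apart from an atom at zero. One such state is enough for two series as well.

\begin{theorem}\label{thm:atom}
Let $Z=(X,Y)$ be a stationary Markov chain on $\RR^2$. Suppose that there is a
state $o$ with $\pi(\{o\})>0$ and $\pi\ll P(o,\cdot)$, such that
$g(z):=P(z,\{o\})>0$ for $\pi$-almost all $z$. Then $X$ and $Y$ are independent if
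and only if $\Psi_{19}(X)$ and $\Psi_{19}(Y)$ are independent.
\end{theorem}

\begin{proof}
Assume that the patterns are independent. Call $2,5,8,11,14,16,18$ the base times.
For $l=1,\dots,4$ put
\[
A_l=1_{\{X_{3l}\le X_1,\ X_{3l+1}\le X_{15}\}},\qquad
B_l=1_{\{Y_{3l}\le Y_{17},\ Y_{3l+1}\le Y_{19}\}} .
\]
Let $F=(A_1-A_2)(A_3-A_4)$ if $X$ takes the same value at all base times, and $F=0$
otherwise. Define $G$ in the same way from $Y$ and the $B_l$.

On the event that $Z$ equals $z$ at all base times, the four loops
$(Z_{3l},Z_{3l+1})$ and the four thresholds $Z_1,Z_{15},Z_{17},Z_{19}$ are governed
by the product measure
\[
(L_2^z)^{\otimes4}\otimes P^*(z,\cdot)\otimes L_1^z\otimes L_1^z\otimes P(z,\cdot).
\]
Interchanging the first two loops changes the sign of $F$. Therefore
$\EE[F\,1_{\{Y_1=\dots=Y_{19}\}}]=0$. This event has positive probability because
$g(o)>0$. Independence of the patterns gives $\EE F=0$, and then $\EE[FG]=0$.

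On the other hand, integrating out the loops shows that $\EE[FG]$ is the integral,
over $z$ and the thresholds, of
\[
4\,\big(|L_2^z|\,L_2^z(A\cap B)-L_2^z(A)\,L_2^z(B)\big)^2 .
\]
Here $|L_2^z|$ is the total mass, and $A$ and $B$ are the sets of loops whose
$X$-values, respectively $Y$-values, lie below the thresholds. For $z=o$, the four
threshold measures are equivalent to $\pi$, and both marginals of $L_2^o$ on
$\RR^2$ are absolutely continuous with respect to $\pi$. By Lemma~\ref{lem:bkr}
with $q=4$, the $X$-part and the $Y$-part of a loop are independent under
$L_2^o/|L_2^o|$.

Under this law, the conditional distribution $K(z,dz')$ of the second point given
the first is thus a product $K^X(x,dx')K^Y(y,dy')$. For $\pi$-almost all $z$ it is
proportional to $g(z')P(z,dz')$. Evaluating at $\{o\}$ identifies the constant:
\[
P(z,dz')=\frac{g(z)}{g(z')}\cdot g(o)\,
\frac{K^X(x,dx')}{K^X(x,\{o_1\})}\,\frac{K^Y(y,dy')}{K^Y(y,\{o_2\})},
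\qquad o=(o_1,o_2).
\]
Along a path from $o$ to $o$, the factors $g(z)/g(z')$ cancel. Hence $X_{-t:t}$ and
$Y_{-t:t}$ are independent given $Z_{-t}=Z_t=o$.

The atom $o$ is accessible and aperiodic. So $P^t(z,\cdot)\to\pi$ in total variation
for $\pi$-almost all $z$, including $z=o$ \cite[Chapter 13]{MT}. As $t\to\infty$,
the conditional law of each fixed block therefore converges to its stationary law.
Thus $X$ and $Y$ are independent. The converse is immediate.
\end{proof}

\section{Application: An Exact and Consistent Test}\label{sec:test}

Under independence, the law of a generalized pattern depends on the unknown class
probabilities. The stall contrast nevertheless gives a distribution-free test.

Cut a sample of size $N$ into consecutive disjoint windows of length $n=6r+2$,
ignoring any remainder. Call a window \emph{informative} if its $X$-word is
nonconstant with period $k\in\{2,2r+1\}$ and its first $n_k$ values of $Y$ form a
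stalled word $y^{(j)}$ for this $k$. A nonconstant word of length $n$ cannot have
both periods. Let $M_N$ be the number of informative windows, and let $B_N$ be the
number of those with $j=1$. The $p$-value $V_N$ is the distribution function of
$\operatorname{Bin}(M_N,1/3)$, evaluated at $B_N$.

\begin{theorem}\label{thm:test}
Let $Y$ have range $r$ given $X$.
\begin{enumerate}
\item[(a)] If $X$ and $Y$ are independent, then for every $N$ the conditional law of
$B_N$ given $M_N$ is $\operatorname{Bin}(M_N,1/3)$.
\item[(b)] If $X$ and $Y$ are dependent and $(X,Y)$ is ergodic, then
$\limsup_N N^{-1}\log V_N<0$ almost surely.
\end{enumerate}
\end{theorem}

Exact conditional tests for Markov chains which use the observed values are known
\cite{BM}. The present test needs only the ties within windows of fixed length. It
requires no mixing condition on $X$, no variance estimate, and no knowledge of the
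number of classes.

\begin{proof}
Condition on the $X$-sample, on the set of informative windows, on their periodic
sequences $y$, and on all $Y$-values outside the stalled words. Only the indices
$j$ remain random. All $3^{M_N}$ choices are possible, since a stalled word
determines $j$ and $y$.

Changing $j$ leaves the first and last $r$ entries of the stalled word unchanged.
It therefore affects only terms of $H$ inside that word. By \eqref{eq:ratio} and
\eqref{eq:geom}, the indices are conditionally independent, with weights
$\alpha^j\beta^{2-j}$. The conditional probability of $j=1$ is
\[
\frac{\alpha\beta}{\alpha^2+\alpha\beta+\beta^2}\le\frac13 ,
\]
with equality if and only if $\alpha=\beta$. Under independence,
Theorem~\ref{thm:cross} and Proposition~\ref{prop:sos} give $\alpha=\beta$ in every
window. This proves (a).

Under dependence there are $k,x,y$ with $\alpha\ne\beta$, and $x$ is then
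nonconstant. Take an informative word of length $n$ belonging to $(x,y)$, and
concatenate $n$ copies of it, each followed by one extra letter. The resulting word
has positive probability and hence positive limiting frequency. Each of its
occurrences contains a copy which coincides with one of our windows.

Thus, for some $c>0$, almost surely the conditional mean of $B_N$ is eventually at
most $M_N/3-2cN$. Since $M_N\le N$, Hoeffding's inequality and the Borel--Cantelli
lemma show that $B_N\le M_N/3-cN$ eventually. A second application of Hoeffding's
inequality gives $V_N\le e^{-2c^2N}$ for large $N$.
\end{proof}

\section{Broken Ties and Shorter Patterns}\label{sec:neg}

We now show that ties are indispensable and that the length 6 is optimal. Both
constructions join several chains by rare jumps and then remove the resulting
error by a fixed point argument.

\begin{lemma}\label{lem:fix}
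Let $\mathcal A$ be the affine hull of vectors $v_1,\dots,v_J$ in a Euclidean space.
Let $u=\sum_j\lambda^0_jv_j$ with a positive probability vector $\lambda^0$. Suppose
that $v(\lambda,\varepsilon)\in\mathcal A$ is continuous in the probability vector
$\lambda$ near $\lambda^0$, and tends to $\sum_j\lambda_jv_j$ uniformly as
$\varepsilon\to0$. Then for all small $\varepsilon$ there is $\lambda$ near
$\lambda^0$ with $v(\lambda,\varepsilon)=u$.
\end{lemma}

\begin{proof}
Choose an affine map $w\mapsto\lambda(w)$ on $\mathcal A$ with $\lambda(u)=\lambda^0$,
$\sum_j\lambda_j(w)=1$ and $\sum_j\lambda_j(w)v_j=w$. Fix a small closed ball around
$u$ in $\mathcal A$. For small $\varepsilon$, the map
$w\mapsto u+w-v(\lambda(w),\varepsilon)$ sends this ball into itself. Apply Brouwer's
theorem.
\end{proof}

\subsection{Classical Patterns of Any Length}

\begin{theorem}\label{thm:broken}
Fix $n\ge2$, $q\in\{1,2\}$, and one of the treatments b) and c). There is a
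stationary Markov chain on some $\{1,\dots,M\}^q$, with all transition probabilities
positive, such that the classical patterns of length $n$ of its $q$ coordinates are
independent and uniformly distributed. Nevertheless, the chain is not i.i.d., and
for $q=2$ its coordinates are dependent.
\end{theorem}

These chains satisfy the assumptions of Theorem~\ref{thm:serial} for $q=1$ and of
Theorem~\ref{thm:cross} for $q=2$. So their generalized patterns of length 6 or 8
reveal the dependence. For $q=1$, the convex set in the proof is closely related to
the cycle polytope of \cite{BoP}.

\begin{proof}
A \emph{cycle} of length $L\ge n$ is a $q$-tuple of permutations of $\{1,\dots,L\}$,
read periodically from a common uniform starting point. Its windows contain no
ties. Let $\mathcal A$ be the affine hull of the joint pattern laws of all cycles.

The tie-broken pattern law of every stationary series lies in $\mathcal A$. To see
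this, break the ties in $L$ consecutive observations and repeat the result
periodically. This gives a random cycle whose expected pattern law is within $n/L$
of the given law. Now let $L\to\infty$ and use that $\mathcal A$ is closed.

For every $L$, the uniform law $u$ is the average of the laws of all cycles of
length $L$. Taking all cycles of sufficiently many lengths, we obtain a finite
family whose laws $v_j$ span $\mathcal A$ and satisfy $u=\sum_j\lambda_j^0v_j$ with
$\lambda^0>0$.

Place these cycles on disjoint blocks of integers which fill $\{1,\dots,M\}$. Let
the transition matrix $Q$ move each point of a cycle to the next one and fix all
other points of $\{1,\dots,M\}^q$. Let $\pi_\lambda$ give mass $\lambda_j$, spread
uniformly, to the $j$-th cycle. Put
\[
\pi(z)=(1-\varepsilon)\pi_\lambda(z)+\varepsilon M^{-q},\qquad
P(z,z')=(1-\varepsilon)Q(z,z')+\varepsilon\pi(z') .
\]
Then $P>0$ and $\pi P=\pi$. The pattern law is continuous in $\lambda$ and within
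$n\varepsilon$ of $\sum_j\lambda_jv_j$. By Lemma~\ref{lem:fix}, it equals $u$ for
suitable $\lambda$ and arbitrarily small $\varepsilon$.

With probability at least $1-2\varepsilon$, the current state lies on a cycle and
the next state is its successor. On the cycles, either coordinate determines the
state. Each value of a coordinate has probability at most $1/2+\varepsilon$. For
small $\varepsilon$, this excludes both kinds of independence.
\end{proof}

\begin{remark}
Add independent uniform noise on $(0,1)$ to the chain constructed for b). The result
is an ergodic Markov chain without ties which has the patterns of white noise. So
the assumptions on ties in Theorems~\ref{thm:serial} and \ref{thm:atom} cannot be
dropped at any length.
\end{remark}

\subsection{Generalized Patterns of Length Five}

\begin{theorem}\label{thm:five}
There is a stationary Markov chain $X$ with finitely many states and positive
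transition probabilities which is not i.i.d., although $\Psi_5(X)$ is exchangeable.
\end{theorem}

\begin{proof}
Let $\cC$ be the class of stationary chains on finite subsets of $\RR$, not
necessarily irreducible, with $\pi>0$, all $P_{xy}<1/2$, and $P_{xx}=(P^2)_{xx}$ for
all $x$. The last condition is forced by \eqref{eq:diag}. Let $\cK$ be the set of
their laws of $\Psi_5$. Taking disjoint unions shows that $\cK$ is convex. We will
find an exchangeable law in its relative interior.

\emph{Step 1: adjusting a chain.} Let $Q$ be a transition matrix with stationary law
$\pi>0$ and entries at most $c<1/2$. Put $\delta=\max_x|Q_{xx}-(Q^2)_{xx}|$ and
$q_x=1-Q_{xx}$. The linear system
\[
q_x^2s_x+\sum_{y\ne x}Q_{xy}Q_{yx}s_y=q_x
\]
is diagonally dominant with margin at least $(1-c)(1-2c)$. The vector $s=\mathbf1$
solves it up to an error $\delta$. So its solution is continuous in $Q$ and satisfies
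$\max_x|s_x-1|=O(\delta)$, with a constant depending only on $c$.

The matrix $P=I+\operatorname{diag}(s)(Q-I)$ satisfies
$P_{xx}(1-P_{xx})=\sum_{y\ne x}P_{xy}P_{yx}$. For small $\delta$ it therefore defines
a chain in $\cC$, with stationary law proportional to $\pi_x/s_x$. The law of five
consecutive values changes by $O(\delta)$ in total variation. If $Q>0$, then $P>0$.

\emph{Step 2: the possible contrasts.} For a partition $\rho$ of $\{1,\dots,5\}$, let
$M_\rho$ be the probability that $X$ is constant on each block of $\rho$. Consider
$F=\sum_\rho f_\rho M_\rho$, where the coefficients add up to zero over the
partitions with any given block sizes. We claim that $F\ge0$ on $\cC$ implies $F=0$
on $\cC$.

Put $c_k(x,y)=(P^k)_{xy}/\pi_y$ and abbreviate
\begin{gather*}
d=c_1(x,x),\quad e=c_1(y,y),\quad a=c_1(x,y),\quad b=c_1(y,x),\\
A=c_2(x,y),\quad B=c_2(y,x).
\end{gather*}
In $\cC$ we have $c_2(x,x)=d$ and $c_2(y,y)=e$. Summing out the singletons of each
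partition gives
\begin{align}
F&=\sum_x\pi_x^2\big[\gamma_1(c_3(x,x)-d)+\gamma_2(c_4(x,x)-d)\big]
+\gamma_3\sum_x\pi_x^3\,d\,(c_3(x,x)-d)\notag\\
&\quad+\sum_{x<y}\pi_x^2\pi_y^2\,G+\sum_{x\ne y}\pi_x^3\pi_y^2\,W. \label{eq:F}
\end{align}
The polynomial $G$ comes from the block sizes $(2,2,1)$. It is a linear combination
of
\begin{gather*}
ab(A+B),\quad b^2A+a^2B,\quad de(A+B),\quad beA+adB,\quad bdA+aeB,\\
de(a+b),\quad ab(a+b),\quad ab(d+e).
\end{gather*}
The polynomial $W$ comes from the block sizes $(3,2)$. It is a linear combination of
\[
d^2ae,\quad d^2be,\quad dabe,\quad da^2b,\quad dab^2,\quad a^2b^2,\quad d^2ab .
\]
Both vanish at the point $\mathbf1$, where all variables equal one. The terms with
$x=y$ and those from a block of size four cancel, because within each type all
their monomials are the same power of $d$.

\emph{Step 3: test chains.} Take two marked states with masses $m$ and $m^2$, and
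spread the remaining mass uniformly over a finite set $\Omega$. For marked $x$ put
$\varphi_x=1_{\{x\}}-\pi_x$. Choose $\Omega$ so that it carries sufficiently many
pairwise orthogonal $\pm1$-valued functions of mean zero, and extend them by zero to
the marked states. For every triple $(x,y,k)$ with $x,y$ marked and $2\le k\le4$,
reserve $k-1$ of these functions, $\omega_1,\dots,\omega_{k-1}$, and form the kernel
\[
\vartheta^{k}_{xy}\,\eta^{1-k}\,\varphi_x\otimes\omega_1
+\eta\,\omega_1\otimes\omega_2+\dots+\eta\,\omega_{k-1}\otimes\varphi_y .
\]
Let $h$ be the sum of all these kernels and of the four kernels
$\vartheta^1_{xy}\,\varphi_x\otimes\varphi_y$. Fix a small $\eta>0$. For all
sufficiently small parameters $\vartheta$ we have $|h|<1$, and $c_1=1+h$ defines a
chain with stationary law $\pi$.

The $\omega$'s are orthogonal to the $\varphi$'s, and inner products between the
$\varphi$'s are $O(m)$. Hence
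\[
c_k(x,y)=1+\vartheta^k_{xy}+O(m)\qquad\text{for marked $x,y$ and }k\le4 .
\]
These quantities are polynomials in $m$ and $\vartheta$. By the implicit function
theorem, we can choose $\vartheta^1_{xx}=\vartheta^2_{xx}+O(m)$ such that
$c_1(x,x)=c_2(x,x)$ at both marked states.

Split every state of $\Omega$ into $K$ equal copies, keeping the kernel $c_1$. Then
$\delta=O(1/K)$, and ties at unmarked states have probability $O(1/K)$. Apply Step 1
and let $K\to\infty$. We find that \eqref{eq:F}, with all sums restricted to the
marked states, is nonnegative.

Now let $m\to0$. The remaining variables can be prescribed freely near $1$ in the
limit. Dividing by $m^2$ gives $\gamma_1=\gamma_2=0$. Dividing by $m^3$ then gives
$\gamma_3=0$, and dividing by $m^6$ gives $G\ge0$ near $\mathbf1$. Once we know that
$G=0$, dividing by $m^7$ gives $W\ge0$ near $\mathbf1$.

\emph{Step 4: $G=W=0$.} Suppose that a polynomial has a local minimum at $\mathbf1$
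and is affine in one variable. Then the coefficient of that variable vanishes at
$\mathbf1$ together with its gradient. Indeed, the Hessian is positive semidefinite
and has a zero diagonal entry, so the corresponding row is zero.

The coefficient of $A$ in $G$ is a combination of $ab,b^2,de,be,bd$. Its gradient
vanishes at $\mathbf1$ only if it is a multiple of $(d-b)(e-b)$. This fixes the
coefficients of the first five polynomials spanning $G$, up to a common factor.
The condition $\nabla G(\mathbf1)=0$ then forces the last three coefficients to be
proportional to $(1,1,-2)$. Thus, for some $\kappa$ and $\mu$,
\[
G=(\kappa A+\mu a)(d-b)(e-b)+(\kappa B+\mu b)(d-a)(e-a).
\]
Put $a=d$. For fixed $A$ and $d$, the product $(d-b)(e-b)$ takes both signs. Hence
$\kappa A+\mu d=0$ near $\mathbf1$, and $G=0$.

The coefficient of $e$ in $W$ is $d(\nu_1da+\nu_2db+\nu_3ab)$. It vanishes at
$\mathbf1$ with its gradient only if $\nu_1=\nu_2=\nu_3=0$. This leaves
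$W=ab(\nu_4da+\nu_5db+\nu_6ab+\nu_7d^2)$. The bracket is affine in $a$ and in $b$, so
$\nu_4=\nu_5=\nu_6=0$. Then $W(\mathbf1)=0$ gives $\nu_7=0$. The claim of Step 2 is
proved.

\emph{Step 5: conclusion.} Let $\tau$ be the linear map taking a pattern law to the
law of its partition into tied positions. Suppose that the subspace of
permutation-invariant vectors missed the relative interior of $\tau\cK$. By
separation \cite[Theorem 11.2]{R}, some linear functional would vanish on the
subspace and be positive on that relative interior. The $M_\rho$ form a basis of the
linear functionals, so it would have the form considered in Step 2. This
contradicts the claim.

Linear maps commute with relative interiors \cite[Theorem 6.6]{R}. So there is $v$
in the relative interior of $\cK$ for which $\tau v$ is invariant. Take a chain with
pattern law $v$, and average the pattern laws over all orderings of its states. The
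average $u$ is a convex combination of points of $\cK$ giving positive weight to
$v$, so it lies in the relative interior as well. Under $u$, the partition has law
$\tau v$ and its blocks are in uniform random order. Hence $u$ is exchangeable.

Write $u=\sum_{j=1}^J\lambda_j^0v_j$ with $J\ge2$ and $\lambda^0>0$, where the
$v_j\in\cK$ span the affine hull of $\cK$. Let $P_0$ be the disjoint union of the
corresponding chains, and let $\pi_\lambda$ be the mixture of their stationary laws.
Apply Step 1 to
\[
Q(x,y)=(1-\varepsilon)P_0(x,y)+\varepsilon\pi_\lambda(y),
\]
for which $\delta=O(\varepsilon)$. By Lemma~\ref{lem:fix}, for suitable $\lambda$ and
small $\varepsilon$ we obtain a chain with positive transition probabilities and
pattern law $u$. It leaves each of its $J$ parts with probability $O(\varepsilon)$
per step, whereas the masses of the parts are close to $\lambda^0$. So it is not
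i.i.d.
\end{proof}

\section{Summary and Conclusions}

For the Markov models considered here, generalized ordinal patterns of a fixed
length detect every departure from independence, however many classes there are.
Classical patterns with ties broken by noise or by time do not have this property
at any length. This gives a precise form to the thesis of \cite{SF} that ties
contain information. It also guides the choice of length: in general, six is
necessary and sufficient for serial dependence in finite Markov chains with ties,
and eight is sufficient for two categorical series of range one.

The theorems concern the joint law of the patterns and the stall contrast, rather
than the probability of coincident patterns alone. Informative windows can be rare
when there are many classes, and we make no claim about the power of the exact test
in short records. The lengths 8, 11 and 19 are upper bounds. Their optimal values
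remain open, as does the question of how far the positivity assumptions for two
series can be relaxed.

\end{document}
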